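# A Quasi-Polynomial Method for Exact Equilibria of Chaotic Gaussian Analog Networks

Claude

*Autonomous unpublished manuscript*

Can an exact equilibrium of a large nonsymmetric network be computed efficiently on average? We consider $n$ neurons with a common bounded, continuous, nondecreasing, piecewise-linear amplifier. The weights and biases are independent Gaussians, and the parameters lie in the mean-field chaotic regime. We give a randomized algorithm that, with probability tending to one, finds an exact equilibrium in $\exp((\log n)^{O(1)})$ operations on real numbers. If $(\log n)^{O(1)}$ neurons may be clamped, then $n^3(\log n)^{O(1)}$ operations suffice, given a small table that does not depend on the weights or biases. The main tool is a Gaussian description of the solutions of adaptively chosen, nearly singular linear systems.

## 1 Introduction

Every analog network with bounded continuous amplifiers has an equilibrium. How hard is it to find one? With symmetric connections there is an energy to descend (Hopfield 1984). For the nonsymmetric case, Miller and Zucker (1992) showed that piecewise-linear networks are polymatrix games, so that Lemke's algorithm computes an exact equilibrium. They argued that the computation should be fast on average, while noting that the available analysis (Todd 1986) did not settle the matter for their class of problems.

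A worst-case guarantee now looks unlikely, since two-strategy polymatrix games are PPAD-complete even to approximate (Daskalakis *et al.* 2009; Deligkas *et al.* 2022). The natural setting for an average-case guarantee is the Gaussian network of Sompolinsky *et al.* (1988). At high gain its dynamics is predicted to be chaotic, and for smooth amplifiers its expected number of equilibria is exponential (Wainrib and Touboul 2013; Stubenrauch *et al.* 2022; Touboul 2026). These counts do not locate an equilibrium. Random two-player games can be solved by searching small supports (Bárány *et al.* 2007), but we know of no earlier subexponential algorithm for exact equilibria of chaotic Gaussian networks.

In this paper we give a quasi-polynomial one. It first clamps polylogarithmically many neurons and solves all the other equations exactly. It then repeats this computation until the clamps can be released.

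The closest methods are the incremental walks used in discrepancy theory, spin glasses, and random equations (Lovett and Meka 2015; Montanari 2019; Subag 2021; Montanari and Subag 2023; Huang *et al.* 2026). We borrow their idea of taking small orthogonal steps according to a precomputed plan. Exact solutions are harder to reach this way. For random real polynomials of bounded degree, Montanari and Subag (2024) need about $\sqrt{n\log n}$ more unknowns than equations. Such a margin is typical of arguments that control a random matrix at all points at once.

We get below this margin by conditioning on the computation itself. Gaussian conditioning goes back to Bolthausen (2014), and Celentano *et al.* (2025) have extended it to implicitly defined iterates. Here, solving a linear system tilts the conditional law of the weights by a determinant, as in the Kac–Rice formula. Determinants are insensitive to perturbations of low rank. As a result, polylogarithmically many solutions behave like Gaussian vectors even on polylogarithmically small sets of neurons.

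The result has limits. Its exponents are far too large for practice, and polynomial time remains open. It gives no bound for Lemke's algorithm itself, and the equilibrium need not be stable. We do not treat non-Gaussian weights or nonchaotic parameters.

## 2 Overview of Paper

In Section 3 we define the model and construct a family of smoothed amplifiers. A random walk along their tangents, run as the smoothing is removed, stays close to their graphs.

In Section 4 we describe the linear systems solved by the algorithm. A *primal* query produces one step of the walk. A *dual* query is a regularized Newton step that removes accumulated error.

In Section 5 we alternate these queries at shrinking scales. The error keeps decreasing because the walk changes the slopes between Newton steps. Directions that were nearly singular for one step are therefore no longer so for the next. We stop when few neurons remain near a breakpoint of the amplifier.

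In Section 6 we release the clamps and state the main results as two propositions. Appendices A and B prove the Gaussian description of the queries.

## 3 Gaussian Networks and Smoothed Amplifiers

Let $\phi:\mathbb R\to[0,1]$ be continuous, nondecreasing, and piecewise linear, with finitely many breakpoints and largest slope $L>0$. Let all $W_{ij}$, including the diagonal ones, be $N(0,1/n)$. Let the biases $b_i$ be $N(\mu,s^2)$ with $s>0$, all variables being independent. An *equilibrium* is a solution of

$$x_i=\phi(h_i),\qquad h=Wx+b \tag{3.1}$$

Throughout we assume the mean-field criterion for chaos (cf. Kadmon and Sompolinsky 2015). With $Z$ an independent standard Gaussian, this says that for every $q\ge0$,

$$q=\mathbb E\,\phi(b_1+\sqrt qZ)^2\quad\text{implies}\quad \mathbb E\,\phi'(b_1+\sqrt qZ)^2>1 \tag{3.2}$$

For $\phi(h)=\min(1,\max(0,gh))$ it holds at every sufficiently large gain $g$. Constants $c,C>0$ depend on $\phi,\mu,s$ and may change from line to line.

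Given a continuous function $\eta(\tau)\in[0,1]$, define smoothed amplifiers by

$$\partial_\tau\Phi_\tau=\tfrac12\sigma_\tau^2\Phi_\tau'',\qquad \sigma_\tau^2=\frac1{1+\eta(\tau)\Phi_\tau'^2},\qquad \Phi_0=\phi \tag{3.3}$$

For constant $\eta$ this is the curve shortening flow, whose connection with tangential diffusions is known (Soner and Touzi 2003). There is a unique solution with $0\le\Phi\le1$ and $0\le\Phi'\le L$ (Ladyzhenskaya *et al.* 1968).

The slope $u=\Phi'$ satisfies $\partial_\tau u=\frac12(\sigma^2u')'$. The fundamental solution of such a uniformly parabolic equation has Gaussian upper and lower bounds (Aronson 1967). Solutions are Hölder continuous (Nash 1958), and interior Schauder estimates require regularity of the coefficients only in space (Brandt 1969). Let $d(h)$ be the distance to the nearest breakpoint. Uniformly in $\eta$, these facts give $\Phi'_\tau\le C/\sqrt\tau$ and, for bounded $\tau$,

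$$\frac{|\Phi_\tau-\phi|}{\sqrt\tau}+|\Phi_\tau'-\phi'|+\sum_{k=2}^4\tau^{(k-1)/2}|\partial_h^k\Phi_\tau|\le Ce^{-cd^2/\tau} \tag{3.4}$$

The lower bound gives one more fact. For small $\tau$ and $d(h)\le C\sqrt\tau$, the slope $\Phi'_\tau(h)$ differs by at least $c$ from both slopes of $\phi$ at the nearest breakpoint.

To count neurons near breakpoints, let $k=1+4L^2$ and

$$\chi(y)=e^{-ky^2},\qquad \psi(y)=(16k+36+y^2)^{-(4k+8)},\qquad \mathcal L=\tfrac12(y\partial_y+\sigma^2\partial_y^2)$$

If $h$ diffuses with variance rate $\sigma^2$ as $\tau$ decreases, then $y=(h-\beta)/\sqrt\tau$ has generator $\mathcal L/\tau$. For $1/k\le\sigma^2\le1$, differentiation gives

$$\mathcal L\chi\ge-k\chi,\qquad \mathcal L\psi\le-(4k+8)\frac{y^2/2+1/k}{16k+36+y^2}\,\psi\le-(k+2)\psi+C\chi$$

Hence, for every sufficiently large $C'$,

$$-C\psi\le\mathcal L\psi\le-c\psi,\qquad \mathcal L(\psi-C'\chi)\le-(k+1)(\psi-C'\chi)-\psi \tag{3.5}$$

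Let $H_\tau$ start from $H_T=b_1+\sqrt qZ$ and diffuse with variance rate $\sigma_\tau^2(H_\tau)$ as $\tau$ decreases to $0$. Put $Y_\tau=\Phi'_\tau(H_\tau)$.

**Lemma 1.** *There are $T,q>0$ and a Hölder continuous $\eta$ with $\eta(0)>0$ such that*

$$q=\mathbb E\,\Phi_T(H_T)^2,\qquad \mathbb EY_T^2=1,\qquad \mathbb E\frac{Y_\tau^2}{1+\eta(\tau)Y_\tau^2}=1\quad(0\le\tau\le T) \tag{3.6}$$

*Proof.* Choose $\bar T$ so that $\Phi'_{\bar T}\le1/2$ for all $\eta$, and take any $T\le\bar T$, $q\le1$, and $\eta$. By Itô's formula, $Y$ has diffusion coefficient $\sigma\Phi''$ and drift $\eta Y\sigma^4\Phi''^2\ge0$. So $\mathbb EY_\tau^2$ strictly increases as $\tau$ decreases.

Since $H_T$ has bounded density, 3.4 and 3.5 give $\mathbb E\,\Phi_\tau''(H_\tau)^2\le C\tau^{c-1}$. Expectations of smooth functions of $Y_\tau$ are therefore Hölder in $\tau$, uniformly in the data.

Let $\tilde\eta(\tau)\in[0,1]$ solve the last equation of 3.6 for this $Y$, or be $0$ if $\mathbb EY_\tau^2\le1$. Extend it by a constant beyond $T$. It is uniformly Hölder too. Let $\tilde q=\mathbb E\,\Phi_T(H_T)^2$, and let $\tilde T$ be the point of $[0,\bar T]$ nearest to $T+\mathbb EY_T^2-1$.

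The map $(T,q,\eta)\mapsto(\tilde T,\tilde q,\tilde\eta)$ is continuous with relatively compact range, so Schauder's theorem gives a fixed point. Condition 3.2 excludes $T=0$, and the choice of $\bar T$ excludes $T=\bar T$. Thus $\mathbb EY_T^2=1$, and monotonicity gives the rest. ∎

## 4 Primal and Dual Queries

Write $\ell=\log n$ and fix

$$\Theta=\ell^{C_1},\quad\Lambda=\ell^{C_2},\quad\tau_0=\Lambda^{-C_3},\quad\delta_0=\tau_0^{C_4},\quad\epsilon=n^{-C_5}$$

with each exponent sufficiently large in terms of the preceding ones. Ignoring rounding, put

$$N=\Lambda^{16},\qquad M=\delta_0^{-2},\qquad B=M^4,\qquad K=B^{50}$$

We write $X\lesssim X'$ for $X\le\ell^CX'$, where $C$ may depend on $C_1$ but not on the later exponents. A factor $1/\Lambda$ thus outweighs any loss hidden in $\lesssim$. The sign $\asymp$ means equality up to constant factors. A quantity is *negligible* if it is at most $n^C\epsilon$ with $C$ independent of $C_5$. We discard events of total probability $o(1)$, among them $\|W\|>3$.

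A *primal move* is a pair $(a,v)$ with $a=Wv$. Adding it to $(h,x)$ preserves $h=Wx+b$. A *dual move* is a pair $(a^*,v^*)$ with $a^*=W^\top v^*$. For any $p=(\zeta,w)$, with inputs $\zeta=(a,a^*)$ and outputs $w=(v,v^*)$, and for diagonal matrices $D,\lambda$, define

$$[\zeta,w]=a\cdot v^*-a^*\cdot v,\qquad \mathcal Dp=(v-Da-\lambda a^*,\ v^*-Da^*+\lambda a)$$

Expanding gives

$$[\zeta,\mathcal Dp]=[\zeta,w]+\sum_i\lambda_i|\zeta_i|^2 \tag{4.1}$$

If $p$ consists of a primal and a dual move, then $[\zeta,w]=0$. So for $\lambda>0$ such a $p$ is determined by $\mathcal Dp$.

The algorithm makes at most $M$ queries, of which at most $\ell$ are dual. Their parameters depend only on $b$, earlier answers, and independent randomness. Always $0\le D_i\le2L$.

A *direct query* computes $a=Wv$, where $|v|^2=n$ and $v$ is orthogonal to all earlier $v$'s. Direct queries precede all others.

A *primal query* has parameters $D$, $\delta$, and a set $S$ of at least $3M$ neurons. It samples $v$, orthogonal to all earlier $v$'s and $a^*$'s, from the Gaussian density proportional to

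$$\exp\Big(-\frac{|v|^2}2-\frac1{2\epsilon^2}\sum_{i\notin S}(v-DWv)_i^2\Big)$$

It returns $(Wv,v)$, rescaled to $|v|^2=n\delta$. We require $\hat\eta\ge\delta_0$, where $\hat\eta\in(0,1]$ solves

$$\sum_{i\notin S}\frac{D_i^2}{1+\hat\eta D_i^2}+\frac{|S|}{\hat\eta}=n \tag{4.2}$$

A *dual query* has parameters $D$ with $\sum D_i^2\ge(1+c)n$, an integer $m\ge B^9$, a variance $n^{-C}\le P\le1$, and a forcing $f\in\mathbb R^{2n}$ with $|f|\le n^C$. Set $\lambda_i=\Lambda^{-4}$ for $i\le m$ and $\lambda_i=\epsilon$ otherwise. Draw $\omega_i\sim N(0,\Lambda^{-4}P)$ for $i\le m$, put $\omega_i=0$ otherwise, and draw $\nu\sim N(0,\epsilon^2I_{2n})$. The query returns the pair of moves $p$ with

$$\mathcal Dp=f+(0,\omega)+\nu \tag{4.3}$$

To describe this answer, write $p=p^\circ+p^\perp$. Here $p^\circ$ is a combination of earlier moves, $v^\perp$ is orthogonal to the earlier $v$'s, and $v^{*\perp}$ to the earlier $v^*$'s. Let $P_1=|v^\perp|^2/n$ and $P_2=|v^{*\perp}|^2/n$. Let $e$ consist of the projection of $a^\perp$ on the earlier $v^*$'s and that of $a^{*\perp}$ on the earlier $v$'s. Finally, put

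$$J(\alpha,\alpha')=\prod_i\big((1+\alpha\lambda_i)(1+\alpha'\lambda_i)+\alpha\alpha'D_i^2\big)$$

and let $\alpha_0\ge0$ maximize $e^{-n\alpha^2}J(\alpha,\alpha)$. The assumption on $D$ gives $\alpha_0\asymp1$.

**Lemma 2.** *The algorithm can assign vectors $z,z^*\in\mathbb R^n$ to each query so that the following hold up to negligible errors.*

1. *For a direct query, $a=z$.*
2. *For a primal query, $a_i=\sqrt\delta\,(1+\hat\eta D_i^2)^{-1/2}z_i$ and $v_i=D_ia_i$ off $S$. On $S$, $a_i=\sqrt\delta z_i$ and $v_i=\sqrt{\delta/\hat\eta}\,z_i^*$.*
3. *For a dual query there are $\alpha,\alpha'=\alpha_0+O(\Lambda^2\sqrt{B/m})$ such that, with $\mathcal Aw=(\alpha v^*,-\alpha'v)$,*

$$\zeta^\perp=(\sqrt{P_1}z,\sqrt{P_2}z^*)+\mathcal Aw^\perp+e \tag{4.4}$$

*Outside an event of probability $o(1)$, the law of the history is at most $e^B$ times a reference law $\mathbb P_0$. Under $\mathbb P_0$, each query draws its rounded scalars, including $P_1,P_2,\alpha,\alpha'$, independently of the past and of $\omega$. It then draws independent standard Gaussian $z,z^*$.*

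The proof is in the appendices. We may therefore disregard events of $\mathbb P_0$-probability at most $e^{-2B}$.

Consider at each neuron a martingale $\sum_k\gamma_k\xi_{k,i}$. Suppose each increment $\xi_{k,i}$ is a centered $C$-Lipschitz function of fresh Gaussians at that neuron, or a bounded multiple of $z_i^2-1$. Multiplying exponential supermartingales shows that the sum exceeds $C\ell|\gamma|$ at $B$ given neurons with $\mathbb P_0$-probability at most $n^{-3B}$. Take a union bound over sets of neurons and a net of $\gamma$'s. For every $\gamma$, the sum is then at most $C\ell|\gamma|$ at all but $B$ neurons. In the Lipschitz case it is at most $C\sqrt B|\gamma|$ everywhere.

We shall use $O(M)$ such sums. A neuron is *exceptional* once it violates the first bound for one of them, and the last $3M$ neurons are exceptional from the start. There are at most $B^2$ exceptional neurons, and the others are *ordinary*. Set

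$$R_i=\ell\ \text{ (ordinary)},\qquad R_i=\ell^3\Lambda^4B^2\ \text{ (exceptional)}$$

Orthogonalize the primal moves, and separately the dual moves, by their outputs, scaled to length $\sqrt n$. Call the history *regular* if each resulting move is, neuron by neuron, a Lipschitz increment with input variance at least $c$, plus a remainder. The remainder must be at most $R_i/\ell^2$ for dual queries and at most $1/B$ for the others. We allow the first output to be a bounded vector instead, and Lipschitz constants up to $\delta_0^{-1/2}$ on the last $3M$ neurons.

In a regular history, each combination $p^\circ$ that we use satisfies

$$|p_i^\circ|\le CR_i|w^\circ|/\sqrt n \tag{4.5}$$

Every combination satisfies this with $B^3$ in place of $CR_i$. Every combination also satisfies

$$\sum_{i\le m}|\zeta_i^\circ|^2\ge c\,m|w^\circ|^2/n\qquad(m\ge B^9) \tag{4.6}$$

Indeed, the Gram matrix of the increments on the first $m$ neurons has diagonal at least $cm$ and other entries $O(\sqrt{Bm})$. For $|w^\circ|=\sqrt n$, the remainders contribute a vector of norm $o(\sqrt m)+B^4$.

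The next estimate measures earlier moves by

$$\|p^\circ\|_{\mathcal D}^2=|\mathcal Dp^\circ|^2+\sum_i\lambda_i|\zeta_i^\circ|^2$$

**Lemma 3.** *Suppose the history is regular. Suppose $E\ge\max(|f|,B\sqrt P)$ satisfies $|[\zeta^\circ,f]|\le E\|p^\circ\|_{\mathcal D}$ for all combinations of earlier moves, and that $\vartheta=\Lambda^2E/\sqrt{mP}=o(1)$. Define $p^g,p^f$, neuron by neuron, by*

$$\zeta^g=(\sqrt{P_1}z,\sqrt{P_2}z^*)+\mathcal Aw^g,\quad\mathcal Dp^g=(0,\omega),\qquad\zeta^f=\mathcal Aw^f,\quad\mathcal Dp^f=f$$

*Then $P_1\asymp P_2\asymp P$ and*

$$|p_i^\circ|+|p_i^\perp-p_i^g-p_i^f|\le CR_i\vartheta\sqrt P \tag{4.7}$$

*Proof.* By 4.6 we may absorb $\nu$ and other negligible terms into the errors. Put $Q^2=P_1+P_2+\Lambda^{-4}P$. Under $\mathbb P_0$, the vectors $p_i^g$ are independent centered Gaussians of size $O(Q)$. So the projection of $p^g$ on any previously determined space of dimension $O(M)$ is $O(\sqrt BQ)$.

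The difference $p^d=p^\perp-p^g$ satisfies

$$\zeta^d=e+\mathcal Aw^d,\qquad\mathcal Dp^d=f-\mathcal Dp^\circ \tag{4.8}$$

The coordinates of $e$ are inner products of $w^\perp$ with earlier inputs, so $|e|\le3|w^d|+C\sqrt BQ$. Let $X=\|p^\circ\|_{\mathcal D}+|w^d|+|e|$.

We apply 4.1 to $p'=p^\circ+p^d$, for which $\mathcal Dp'=f$. Both $p^\circ$ and $p^\perp$ consist of moves, so

$$[\zeta',w']=[\zeta^d,w^d]-\big([\zeta^\circ,w^g]+[\zeta^g,w^\circ]\big)$$

By polarizing 4.1, the term in parentheses equals

$$a^\circ\cdot\omega+[\zeta^g,\mathcal Dp^\circ]-2\sum_i\lambda_i\zeta_i^\circ\cdot\zeta_i^g=O(BQX)$$

Since $[e,w^\perp]=0$, we also have $[\zeta^d,w^d]=[\mathcal Aw^d,w^d]-[e,w^g]\ge c|w^d|^2-O(BQX)$. Hence

$$\sum_i\lambda_i|\zeta_i'|^2+c|w^d|^2\le C(E+BQ)X$$

By 4.8 and the bound on $e$, the number $X^2$ is at most a constant times the left side, plus $C(E+BQ)^2$. Thus $X\le C(E+BQ)$.

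Next apply 4.1 to $p$ itself. Put $U=\Lambda^{-2}\sqrt m\,Q$ and $V=\Lambda^{-2}\sqrt{mP}$, so that $X+E=o(U+V)$. We have $\sum\lambda_i|\zeta_i^g|^2\asymp U^2$. The coefficient of $\omega_i$ in $a_i^g$ is positive and of constant order. So $a^g\cdot\omega$ is of order $V^2$, up to an error $O(\sqrt BQV)$. All other terms are $o((U+V)^2)$. Therefore $U\asymp V$, which gives $P_1+P_2\asymp P$ and $X\le CE$.

A positive fraction of the $D_i$ exceed $c$, so $|v^g|^2$ and $|v^{*g}|^2$ are both at least $cnP$. As $|w^d|=o(\sqrt{nP})$, we get $P_1\asymp P_2\asymp P$. Finally, 4.6 gives $|w^\circ|+|e|\le C\vartheta\sqrt{nP}$. Then 4.5 bounds the entries of $p^\circ$ and $e$, and solving 4.8 at each neuron gives 4.7. ∎

## 5 Equilibria with a Few Clamped Neurons

Fix a value $\hat x$ interior to the range of a sloped piece of $\phi$. The first $K$ neurons are *clamped*: for them we replace $\Phi_\tau$ by the constant $\hat x$ and take $D_i=0$. The others are *free*. The algorithm maintains $h=Wx+b$ and lowers $\tau$ while keeping the residual $r=x-\Phi_\tau(h)$ small. Each query's primal move is added to $(h,x)$, and a primal query lowers $\tau$ by $\delta$.

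**The starting point.** We use a variant of Bolthausen's (2014) iteration. For a Brownian motion $Z_u$, let

$$X(u)=\mathbb E[\Phi_T(b_1+Z_q)\mid b_1,Z_u],\qquad V(u)=\mathbb EX(u)^2$$

By 3.6, $V(q)=q$ and $c\le V'\le1$, so $V(u)\ge u$. Set $q_0=\delta_0$ and $q_{k+1}=\delta_0+V(q_k)$ as long as $q_k\le q$. This takes at most $1/\delta_0$ steps, and the last two terms are $q+O(\delta_0)$.

Start from $(h,x)=(b,0)$ and sample $Z_{q_0}$ independently at each neuron. At step $k$, form the vector of increments

$$\frac{X(q_k)-X(q_{k-1})}{\sqrt{q_{k+1}-q_k}}$$

Here $X(q_{-1})=0$, and otherwise $X=\hat x$ on clamped neurons. Orthogonalize this vector and submit it as a direct query $v$. Add $\sqrt{q_{k+1}-q_k}\,(Wv,v)$ to $(h,x)$, and use $\sqrt{q_{k+1}-q_k}\,Wv$ as the next Brownian increment.

The Brownian paths so produced are independent. The normalized martingale increments are orthonormal in expectation and sub-Gaussian, so orthogonalization changes their entries by $O(n^{-1/4})$. The history is therefore regular. At the end, $|r_i|\le C\ell\sqrt{\delta_0}$ with $\tau=T$, and the $h_i$ are independent $N(\mu,s^2+q+O(\delta_0))$.

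**From $T$ to $\tau_0$.** For $a=\sqrt\delta\,\hat\sigma z$ with $\hat\sigma\le1$ and $|z|\le C\ell$, Taylor's formula and 3.3 give

$$\begin{aligned}\Phi_{\tau-\delta}(h+a)-\Phi_\tau(h)-\Phi_\tau'(h)a={}&\tfrac\delta2\Phi_\tau''(h)\big[\hat\sigma^2(z^2-1)+\hat\sigma^2-\sigma_\tau^2(h)\big]\\&+O\big(\ell^3\delta^{3/2}/\tau+\delta^{1+c}/\sqrt\tau\big)\end{aligned} \tag{5.1}$$

The left side is negligible if $d(h)\ge\ell^2\sqrt\tau$.

Make primal queries with $\delta=\delta_0$ and $S$ the last $3M$ neurons. Alongside them run the Euler scheme $\tilde H\leftarrow\tilde H+\sqrt\delta\,\sigma_\tau(\tilde H)z$, started at $h$. Use the slopes $D_i=(1+\kappa)\Phi'_\tau(\tilde H_i)$, where $\kappa=\delta_0^{c}$ with $c$ small.

Under $\mathbb P_0$ the $\tilde H_i$ are independent. Since $\sigma_\tau$ has Lipschitz constant $C/\sqrt\tau$, Gronwall's inequality bounds their $L^2$ discretization error by $\delta_0^{2c}\tau_0^{-C}=o(\kappa)$. Comparing 4.2 with 3.6 now gives $\hat\eta\ge c\kappa$ and $|\hat\eta-\eta(\tau)|\le C\kappa$.

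At ordinary neurons, therefore, $|h_i-\tilde H_i|\le C\ell\kappa$. Summing 5.1 along $\tilde H_i$ gives $|r_i|\lesssim\kappa\tau_0^{-2}$. At exceptional neurons, $|r_i|\le C\sqrt B/\delta_0$.

**The levels.** Let $\tau_j=\tau_0\Theta^{-j}$ and $\rho_j=\Lambda^{-7}\sqrt{\tau_j}$. Summing over free neurons $i$ and breakpoints $\beta$, put

$$t(\tau)=\sum_{i,\beta}\psi\big((h_i-\beta)/\sqrt\tau\big)$$

Let $t_j$ be its value on reaching $\tau_j$. While $t_j>B^{10}$, level $j$ consists of two operations.

1. Make a dual query with $m=t_j/\ell$, $P=\Lambda^{-8}\tau_j$, and $f=(-r,0)$. Use $D_i=\Phi'_{\tau_j}(h_i)$, except that $D_i=0$ if $|r_i|>2\rho_j$.
2. Make $N$ primal queries with equal steps, from $\tau_j$ to $\tau_{j+1}$, using $D_i=\Phi'_\tau(h_i)$. Their sets $S$ are disjoint blocks of size $t_j/N$ among the first $t_j$ neurons.

We prove the next two lemmas by a joint induction on the level.

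**Lemma 4.** *Throughout the computation, at least $c\,t(\tau)$ free neurons have $d(h_i)\le C\sqrt\tau$. For $\tau'<\tau$,*

$$\tfrac12(\tau'/\tau)^C\le t(\tau')/t(\tau)\le2(\tau'/\tau)^c$$

*Proof.* Let $t^\chi$ be the corresponding sum with $\chi$ in place of $\psi$. Initially both sums are of order $n$. Under $\mathbb P_0$, a primal query changes their means by $\delta/\tau$ times the sums of $\mathcal L\psi$ and $\mathcal L\chi$, with error $o(t\delta/\tau)$. By Bernstein's inequality their fluctuations are $O(\sqrt{Bt})$. This is also $o(t\delta/\tau)$ while $t\ge B^9$.

So 3.5 gives the rates of decay and preserves $t\le C't^\chi$. A dual query moves ordinary neurons by $\lesssim\Lambda^{-4}\sqrt\tau$, as shown below. It thus changes both sums by factors $1+o(1/\ell)$, which are harmless over at most $\ell$ levels. Finally, $\chi/\psi\to0$ at infinity, so $t\le Ct^\chi$ gives the count. ∎

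Call a neuron *near* at level $j$ if $d(h_i)\le\ell^3\sqrt{\tau_j}$ when the level starts. There are at most $\ell^Ct_j$ free ones, with $C$ independent of $C_1$. We choose $C_1$ so that both $t_{j+1}$ and the number of free near neurons at level $j+1$ are at most $t_j/\ell^4$. Also $t_j\lesssim t_{j+1}$, so $t$ stays above $B^9$.

**Lemma 5.** *At the start of each level the history is regular, and*

$$\max_{i\ \rm ordinary}|r_i|\le\rho_j,\qquad\sum_{i\ \rm ordinary}|r_i|\le t_j\rho_j,\qquad\max_i|r_i|\le B^2\sqrt{\tau_j} \tag{5.2}$$

*During level $j$ an ordinary neuron moves by at most $C\ell\sqrt{\tau_j}$.*

*Proof.* For $j=0$, the bounds 5.2 follow from the estimates above, since $t_0\ge n\tau_0^C$ and $C_4$ is large.

After time $\tau_0$, slopes change non-negligibly only at exceptional neurons and those near at level $0$. These form a fraction $\lesssim\tau_0^c$. Hence all queries are admissible, and primal queries have $|\hat\eta-\eta(\tau)|\le\Lambda^{-8}$.

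We first verify the hypothesis of Lemma 3. Let $(a_l^*,v_l^*)$ be the dual move of level $l<j$, divided by that level's $\sqrt P$. By induction and 4.7, its entries are at most $CR_i$. Take any combination $(a^{*\circ},v^{*\circ})=\sum\gamma_l(a_l^*,v_l^*)$, and choose $l$ maximizing $|\gamma_l|\sqrt{t_l}$.

Consider the at least $ct_l$ neurons that were within $C\sqrt{\tau_l}$ of a breakpoint at level $l$. By 4.7, a fixed fraction of them have $|a_{l,i}^*|\ge c$. Remove those that are exceptional, have $i\le t_l/\ell$, or are near at level $l+1$. At least $ct_l$ remain.

From level $l+1$ on, the slope at each remaining neuron equals one of the two adjacent slopes of $\phi$, up to negligible error. The terms of $v_i^{*\circ}-D_ia_i^{*\circ}$ there are as follows.

- Levels after $l$ contribute negligibly, by 4.3.
- Level $l$ contributes at least $c|\gamma_l|$ in absolute value, because its slope differed from the present one by at least $c$.
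- Levels $l'<l$ contribute at most $C\ell|\gamma_l|\sum\sqrt{t_l/t_{l'}}=o(|\gamma_l|)$.

Thus $\|p^\circ\|_{\mathcal D}\ge c|\gamma_l|\sqrt{t_l}$, and so $\sum_{l'}|\gamma_{l'}|\le C\|p^\circ\|_{\mathcal D}/\sqrt{t_j}$. By 5.2,

$$|[\zeta^\circ,f]|=|a^{*\circ}\cdot r|\le\frac{C\|p^\circ\|_{\mathcal D}}{\sqrt{t_j}}\sum_iR_i|r_i|\le C\ell\sqrt{t_j}\,\rho_j\|p^\circ\|_{\mathcal D}$$

Also $|f|\le2\sqrt{t_j}\rho_j$. Lemma 3 therefore applies with $E=C\ell\sqrt{t_j}\rho_j$ and $\vartheta\lesssim1/\Lambda$. Since $|p_i^f|\le C|r_i|\le CR_i\sqrt P/\ell^3$, the history remains regular.

Up to negligible terms, the residual after this query is

$$\lambda_ia_i^*-\big(\Phi_{\tau_j}(h_i+a_i)-\Phi_{\tau_j}(h_i)-D_ia_i\big)$$

At ordinary neurons $|\zeta_i|\le C\ell\Lambda^{-4}\sqrt{\tau_j}$, so this is $\lesssim\Lambda^{-8}\sqrt{\tau_j}$. At an exceptional neuron, either $|r_i|\le2\rho_j$, or $D_i=0$ and then $a_i^f=0$. In both cases 4.7 bounds the new residual by $\lesssim B^2\sqrt{\tau_j}/\Lambda$.

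By 5.1 and the martingale bounds, the $N$ primal queries add $\lesssim\Lambda^{-8}\sqrt{\tau_j}$ to an ordinary residual. This includes the one step at which the neuron may belong to $S$. They move an ordinary neuron by at most $C\ell\sqrt{\tau_j}$, and add at most $C\sqrt{NB\tau_j}$ to an exceptional residual.

All ordinary residuals are negligible except at near neurons and the first $t_j$ neurons. Each bound has gained a factor $\Lambda$, so 5.2 holds at level $j+1$. ∎

**The last step.** Let $\tau$ be the first $\tau_j$ with $t_j\le B^{10}$. By Lemma 4, $n^{-C}\le\tau\le n^{-c}$, and there have been $o(\ell)$ levels.

For each free neuron, let $\hat h_i$ be a point nearest to $h_i$ with $d(\hat h_i)\ge\sqrt\tau$, and put $D_i=\phi'(\hat h_i)$. Define $\hat p$ to be zero on clamped neurons, and on free ones put

$$\hat a=\hat h-h,\qquad\hat v=\phi(\hat h)-x,\qquad\hat v^*=\hat a/\alpha_0,\qquad\hat a^*=-\alpha_0\hat v$$

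Make a dual query with $m=K$, $P=B^{-8}\tau$, and $f=\mathcal D\hat p$.

By 3.4 and 5.2, $\sum|f_i|\le B^{11}\sqrt\tau$. By 4.5 and 4.6, every combination of earlier moves has entries at most $CB^3\Lambda^2K^{-1/2}\|p^\circ\|_{\mathcal D}$. So Lemma 3 applies with $E=B^{12}\sqrt\tau$ and $\vartheta\le B^{-8}$. The vector $\hat p$ solves the equations for $p^f$ with $\alpha_0$ in place of $\alpha,\alpha'$. Hence $|p_i-\hat p_i|=o(\sqrt\tau)$ at every neuron.

Every free input is now at least $\sqrt\tau/2$ from the breakpoints. By 4.3, the free equations 3.1 hold up to negligible error. The clamped outputs are $\hat x+o(1)$.

To remove the last error, observe that Lemma 3 would also apply after adding $n^{-2}\sqrt\tau\,g$ to $f$, with $g$ an independent standard Gaussian vector. Both answers have norm at most $n$. Subtracting them shows that the map $w\mapsto\mathcal Dp$ has an inverse of norm at most $n^C$ with probability $1-o(1)$, where $C$ is independent of $C_5$.

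Since $\lambda_i=\epsilon$ on free neurons, the free rows of $I-DW$ have a right inverse of norm at most $n^C$. One more linear solve, with a negligible displacement, therefore satisfies the free equations exactly. Call the result $\bar x$.

## 6 Releasing the Clamps

We first show that independent runs give well-separated outputs. Let $X$ be the sum of the outputs of the primal queries at level $0$. They are orthogonal, so $|X|^2\ge n\tau_0/2$. The vector $X$ is orthogonal to the preceding $x$ and to the outputs of later primal queries. The remaining displacements have total norm $o(|X|)$. Hence

$$\bar x\cdot X\ge|X|^2/2 \tag{6.1}$$

Call a run *successful* if 6.1 and the conclusions of the last step hold. The free inputs are then at least $n^{-C_6}$ from the breakpoints, for a fixed $C_6$. Near $\bar x$, the solutions of the free equations form a $K$-dimensional affine space.

Now fix the network. Before rescaling, each summand of $X$ is conditionally a centered Gaussian with covariance at most $I$. That covariance has eigenvalue $1$ with multiplicity at least $|S|-2M\ge n^{0.9}$. So for any subspace $\mathcal V$ of polylogarithmic dimension, the projection of $X$ on $\mathcal V$ exceeds $n^{-1/5}|X|$ with probability at most $e^{-n^{1/4}}$. Outside this event, 6.1 shows that a successful output $y=\bar x/\sqrt n$ satisfies

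$$|y|\le1,\qquad\operatorname{dist}(y,\mathcal V)\ge\theta:=\sqrt{\tau_0}/4 \tag{6.2}$$

The full algorithm replaces the first $K$ rows of $W$ and entries of $b$ by independent copies, chosen once. It runs Section 5 on this modified network $e^{K^{12}}$ times. After each run it assigns to every free neuron the linear piece of $\phi$ just found, and to every clamped neuron the piece containing $\hat x$. It solves the resulting linear system for the original network and tests whether 3.1 holds.

With probability $1-o(1)$, the modified network is such that a run succeeds with probability at least $1/2$. Fix such a network, and let $\pi$ be the law of the output given success. The original first $K$ rows and biases are independent of $\pi$.

Start with $\mathcal V=\{0\}$. While some unit vector $u\perp\mathcal V$ has $\pi(|y\cdot u|>K^{-4})>e^{-K^3}$, condition $\pi$ on that event and adjoin $u$ to $\mathcal V$. Since $|y|\le1$, this stops within $K^8$ rounds and retains mass at least $e^{-K^{11}}$. Condition also on 6.2. Writing $y^\perp$ for the component orthogonal to $\mathcal V$, we obtain for independent samples

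$$(\pi\otimes\pi)\big(|y^\perp\cdot y'^\perp|>K^{-4}\big)\le2e^{-K^3} \tag{6.3}$$

Let $G/\sqrt n$ consist of the original first $K$ rows. The remaining equations are $F(x)=0$, where

$$F_i(x)=(Gx)_i/\sqrt n+b_i-\phi^{-1}(x_i)\qquad(i\le K)$$

and $\phi^{-1}$ is affine near $\hat x$. Write $F(\bar x)=Gy^\perp+g(y)$. The vector $g(y)$ is determined by $y$ and the data $\mathcal G=(G|_{\mathcal V},b_1,\dots,b_K)$.

Call an output a *hit* if three conditions hold:

- $|g(y)|\le K$;
- $|F(\bar x)|\le n^{-C_6-3}$;
- the differential of $F$ along the affine solution space has least singular value at least $1/n$.

For a hit, $F$ has a zero in that space within $n^{-C_6-2}$ of $\bar x$. No breakpoint is crossed, so the algorithm finds an exact equilibrium.

Let $p(y)$ be the probability of the second condition given $\mathcal G$. When $|g(y)|\le K$, the Gaussian density and 6.2 give $p(y)\ge e^{-K^3/2}$. Put

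$$\Xi=\int\frac{\mathbf 1\{\text{hit}\}}{p(y)}\,d\pi$$

For a pair outside the event in 6.3, $Gy^\perp$ and $Gy'^\perp$ have correlation at most $K^{-4}\theta^{-2}$. At the relevant points their joint density is at most $\exp(CK^{-2}\theta^{-4})=1+o(1)$ times the product of their densities. The other pairs contribute at most $2e^{-K^3/2}$. Thus $\mathbb E\,\Xi^2\le1+o(1)$.

For the first moment, fix an output. Give $\mathcal G$ its usual law, and condition the rest of $G$ on the second condition. Then $|g(y)|\le K$ with probability $1-o(1)$. Up to an error $O(n^{-3}/\theta)$, the matrix $G$ is obtained by setting $Gy^\perp=-g(y)$. Because $s>0$, its rows are then independent Gaussians with covariance at least $cI$.

If independent $N(0,c)$ entries are added to any $K\times K$ matrix, its least singular value is below $u$ with probability at most $Cu\sqrt K$ (Sankar *et al.* 2006). Taking $u=2/\sqrt n$ gives the third condition with probability $1-o(1)$. Hence $\mathbb E\,\Xi=1-o(1)$.

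By Chebyshev's inequality, $\Xi\ge1/2$ with probability $1-o(1)$. Each run then produces a hit with probability at least $e^{-2K^{11}}$, so one of the $e^{K^{12}}$ runs does with probability $1-o(1)$.

It remains to count operations. We allow real arithmetic, comparisons, square roots, and Gaussian sampling. A query takes $O(n^3)$ operations. The quantities from Section 3, and their Gaussian averages used at the starting point, depend only on $\phi,\mu,s$.

It suffices to know these quantities within $B^{-10}$, and $\Phi_\tau$ within $B^{-10}\sqrt\tau$, since such errors are smaller than those already allowed. Where $d(h)>\ell\sqrt\tau$ we may use $\phi$ itself. By 3.4, a table of $(\log n)^C$ bits is therefore enough. The full algorithm checks its answer, so it can try every such table. We have proved the following.

**Proposition 1.** *For the Gaussian networks of Section 3 satisfying 3.2, there is a randomized algorithm that, with probability $1-o(1)$, satisfies 3.1 exactly at all but the first $(\log n)^C$ neurons. It uses $n^3(\log n)^C$ operations and a table of $(\log n)^C$ bits depending only on $n,\phi,\mu,s$. Its output is an exact equilibrium of a network that differs from the given one only in the biases of those neurons.*

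**Proposition 2.** *For the Gaussian networks of Section 3 satisfying 3.2, there is a randomized algorithm that computes an exact equilibrium with probability $1-o(1)$ in $\exp((\log n)^C)$ operations.*

## 7 Appendix A: Conditioning and Primal Queries

In both appendices, constants may depend on $C_5$. Direct queries return independent standard Gaussian vectors, so only the other two kinds need proof.

Given $W$, the output of either query, before any rescaling, has a density of the form $\Delta(W)k(p)$. Here $k$ depends only on the revealed answer $p$ and the past, in which we include $\omega$. For a primal query, $\Delta$ is the square root of the determinant of the precision matrix. For a dual query, $\Delta$ is the determinant of $w\mapsto\mathcal Dp$, and $k$ is the density of $\nu$. That determinant is positive, since it never vanishes and equals $1$ at $W=0$.

Let $\gamma$ be the Gaussian law of $W$ conditioned on the linear relations revealed so far. By Bayes' formula and induction, the true conditional law of $W$ is proportional to $\Pi(W)\gamma(dW)$, where $\Pi$ is the product of the earlier factors $\Delta$.

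For $\|W\|\le40$, the matrices defining these factors have singular values in $[n^{-C},n^C]$. For dual queries this follows from 4.1. By interlacing, a change of rank $O(M)$ in $W$, within this norm bound, changes $\Pi\Delta$ by a factor at most $n^{CM^2}$.

Define a measure $\varpi$ on answers as follows. Take Lebesgue measure on the outputs, draw the inputs from their law under $\gamma$, and weight by $k(p)$. The true law of the answer is proportional to

$$\mathbb E_\gamma[\Pi\Delta\mid p]\,\varpi(dp)$$

We may assume that the past is consistent with a matrix of norm at most $3$. Call $p$ *tame* if it and the past are consistent with a matrix of norm at most $9$.

Let $G$ be a fresh copy of the unconditioned weight matrix, and put $I_0=\mathbb E[\Pi(G)\Delta(G);\|G\|\le15]$. Under $\gamma(\cdot\mid p)$ we can write $W=W_p+\mathsf PG\mathsf P'$, where $\mathsf P,\mathsf P'$ are orthogonal projections of corank at most $M$. Thus $W-G$ has rank at most $4M$. For tame $p$ we have $\|W_p\|\le18$.

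If $\|W\|\le9$, then $\|\mathsf PG\mathsf P'\|\le9$. The independent matrix $G-\mathsf PG\mathsf P'$ has norm at most $6$ with probability at least $1/2$. So for every tame $p$,

$$\mathbb E_\gamma[\Pi\Delta;\|W\|\le9\mid p]\le n^{CM^2}I_0,\qquad\mathbb E_\gamma[\Pi\Delta\mid p]\ge n^{-CM^2}I_0$$

The unknown number $I_0$ cancels. For any set $\mathcal E$ of answers,

$$\mathbb P(p\in\mathcal E,\ \|W\|\le3\mid\text{past})\le n^{CM^2}\frac{\varpi(\mathcal E\cap\text{tame})}{\varpi(\text{tame})} \tag{7.1}$$

Under $\gamma$ itself, $\|W\|\le9$ with probability at least $1/2$. The same upper bound with $\Pi=1$ therefore gives

$$1/\varpi(\text{tame})\le n^{CM^2}\,\mathbb E\Delta(G) \tag{7.2}$$

Now consider a primal query. Before rescaling, $|v|^2/n\in[n^{-2},2]$ except with probability $n^{-3}$. Divide this interval into cells of relative width $\epsilon$, and fix one with left endpoint $P$.

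Under $\gamma$, the input $a$ is an isotropic Gaussian of variance $|v|^2/n$ in the orthogonal complement of the earlier $v^*$'s. Let $\Gamma$ be the Gaussian law with density proportional to

$$\exp\Big(-\frac{|a|^2+\hat\eta|v|^2}{2P}-\frac1{2\epsilon^2}\sum_{i\notin S}(v_i-D_ia_i)^2\Big) \tag{7.3}$$

conditioned on the $O(M)$ orthogonality constraints on $a$ and $v$. On tame answers in the cell, $\varpi$ is within a constant factor of a multiple of $\Gamma$.

Under $\Gamma$, the variable $|v|^2$ is a Gaussian quadratic form with eigenvalues at most $P/\hat\eta$. By 4.2 its mean is $nP+O(MP/\hat\eta)$, and so its variance is at least $nP^2$. The local central limit theorem shows that the cell has probability at least $\epsilon$.

Answers in the cell with $|a|\le2|v|$ are tame, and the others have total probability at most $e^{-cn}$. Thus $\varpi$, conditioned on being tame and in the cell, is at most $n^C\Gamma$.

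Let $(z,z^*)$ be coordinates that standardize 7.3 at each neuron, with $z_i$ proportional to $a_i$. Add independent $N(0,\epsilon^2)$ noise in the $O(M)$ directions removed by the constraints. Under $\Gamma$ the resulting density is at most $n^{CM}$ times the standard Gaussian density, and part 2 of Lemma 2 holds. Writing $\mathcal N$ for standard Gaussian measure, 7.1 gives

$$\mathbb P(\text{cell},\ (z,z^*)\in\mathcal E,\ \|W\|\le3\mid\text{past})\le n^{CM^2}\mathcal N(\mathcal E) \tag{7.4}$$

Appendix B proves 7.4 for dual queries, with $n^{CM}$ cells. So at each query the conditional law of the cell and $(z,z^*)$ splits into two parts. One has density at most $n^{CM^2}$ relative to a uniform cell and independent Gaussians. The other has expected mass $O(n^{-3})$. The full density is at most twice that bound outside a set of probability $O(n^{-3})$.

Define $\mathbb P_0$ by drawing uniform cells and independent Gaussians, and then the remaining data from their true conditional law. Stop if that law is undefined. Multiplying over the queries gives a density at most $n^{CM^3}\le e^B$, as Lemma 2 asserts.

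## 8 Appendix B: Dual Queries

We first bound the mean determinant. For $\lambda=0$ this is a second-moment computation of the kind in Touboul (2026).

Expand $\Delta(G)$ in principal minors and apply the Cauchy–Binet formula. Each term contains a minor of $G$ and a minor of $G^\top$. By sign symmetry of rows and columns, its mean vanishes unless both come from the same submatrix. For a $k\times k$ submatrix with index sets $A,A'$, the product of the two minors has mean $k!/n^k$. Its coefficient has absolute value

$$\prod_{i\in A\cap A'}(D_i^2+\lambda_i^2)\prod_{i\in A\triangle A'}\lambda_i$$

The sum of these over $A,A'$ is the coefficient of $(\alpha\alpha')^k$ in $J$. This is at most $(n/k)^kJ(\sqrt{k/n},\sqrt{k/n})$. Stirling's formula now gives

$$\mathbb E\Delta(G)\le n^2e^{-n\alpha_0^2}J(\alpha_0,\alpha_0) \tag{8.1}$$

Next we bound $\varpi$. We may assume $|\nu|\le1$, and then $|w|\le n^C$ by 4.1. Given $W$, the noise $\nu$ gives $w$ covariance at least $c\epsilon^2I$. So we may also assume $P_1,P_2\ge n^{-C}$. These restrictions cost probability $O(n^{-3})$.

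Fix $w$. This determines $p^\circ$ and $e$. Write $(a',a'')=\zeta^\perp-e$. Under $\gamma$, the vectors $a'/\sqrt{P_1}$ and $a''/\sqrt{P_2}$ are standard Gaussian in the orthogonal complements of the earlier $v^*$'s and $v$'s, respectively. They are independent except for one shared coordinate $u$. The coordinate of the first along $v^{*\perp}$ equals that of the second along $v^\perp$, since both come from $v^{*\perp}\cdot Wv^\perp$.

There are unique $\alpha,\alpha'>0$ with

$$\alpha\alpha'=\alpha_0^2,\qquad u=\alpha\sqrt{nP_2/P_1}-\alpha'\sqrt{nP_1/P_2}$$

Define $z,z^*$ by 4.4. Their coordinates in the two distinguished directions are $-\alpha'\sqrt{nP_1/P_2}$ and $\alpha\sqrt{nP_2/P_1}$. The squares of these sum to $u^2+2n\alpha_0^2$, and all other coordinates are unchanged. The exponential factor in the density of the inputs is therefore exactly

$$\exp\big(n\alpha_0^2-(|z|^2+|z^*|^2)/2\big)$$

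The inputs lie in an affine subspace of codimension $O(M)$. Perturb them uniformly by $n^{-C}$ in the missing directions, at a cost of $n^{CM}$ in density. Round $P_1,P_2,\alpha,\alpha'$ and the coefficients of $p^\circ$ and $e$ to precision $n^{-C}$, and use the rounded values in 4.4. There are $n^{CM}$ cells. For large $C$, these changes are negligible and alter all Gaussian densities by bounded factors.

On each cell, 4.3 and 4.4 make $(w,\zeta)\mapsto(\nu,z,z^*)$ an affine map acting neuron by neuron. Its Jacobian is $J(\alpha,\alpha')(P_1P_2)^{-n/2}$. The second factor cancels the normalization of the input density. Integrating out $\nu$ gives

$$\varpi(\text{cell},\ (z,z^*)\in\mathcal E)\le n^{CM}\frac{e^{n\alpha_0^2}}{J(\alpha,\alpha')}\,\mathcal N(\mathcal E)$$

Combine this with 7.1, 7.2, and 8.1. We obtain 7.4 with the additional factor

$$\frac{J(\alpha_0,\alpha_0)}{J(\alpha,\alpha')}\le\big(1+c\Lambda^{-4}(\sqrt\alpha-\sqrt{\alpha'})^2\big)^{-m}\le1$$

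Cells with $(\sqrt\alpha-\sqrt{\alpha'})^2>B\Lambda^4/m$ thus have total probability at most $n^{CM^2}e^{-cB}$. Since $\alpha\alpha'=\alpha_0^2$, this proves part 3 and completes the proof of Lemma 2. ∎
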